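\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\def\R{{\mathbb R}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\def\bt{{\mathbf t}}
\def\etal{{\em et al. }}

\begin{document}

\title[The Che approximation in general LRU cache networks]{Failure of the Che approximation and hardness of performance evaluation for general LRU cache networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Che approximation is known to be asymptotically exact for one large LRU cache and is widely applied to networks of caches. This paper shows that in a network with cyclic routing it can be entirely wrong. For any $\eps>0$ we construct a network, fed by independent Poisson requests, whose stationary hit ratio is at most $\eps$ however far capacities and catalogues are scaled up, although every solution of the Che equations predicts at least $1-\eps$. Modelling the miss streams exactly does not help: the characteristic times oscillate. Moreover, it is PSPACE-hard to distinguish LRU networks with hit ratio at most $\eps$ from those with hit ratio at least $1-\eps$. For the hit rate of a single content class, both results hold with routes of at most three caches. The examples are artificial, but cycles and routes of length three are both needed. With finitely many classes, each having one route, the approximation with exact miss streams is asymptotically correct in every feed-forward network. It is also asymptotically correct when routes have at most two caches, local demand can fill each cache and the equations have a unique solution.
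\end{abstract}

\maketitle

\section{Introduction}

Content delivery systems and information-centric architectures rely on many interconnected caches, and the main analytical tool for dimensioning them is the approximation of Che, Tung and Wang \cite{CTW02}. Fricker, Robert and Roberts \cite{FRR12} explained its accuracy for a single cache with least recently used (LRU) replacement. Their goal was the evaluation of networks, and they concluded by proposing to combine the approximation with the method of Rosensweig \etal \cite{RKT10} so as to treat large networks of general topology. This paper examines whether that step is justified.

For one cache, the approximation assumes that an object is evicted a constant time $t$ after its last request. An object requested at rate $q$ then generates misses at rate
\begin{equation}\label{eq:filter}
qe^{-qt},
\end{equation}
and $t$ is chosen to make the mean number of stored objects equal to the capacity. In a network, the misses of one cache are the requests of the next. There is one characteristic time $t_v$ and one equation for each cache $v$. It is natural to expect that a solution of these equations describes the network when the caches are large.

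We show that this is false. There are networks whose stationary hit ratio is below $1\%$ at every scale while all solutions of the equations predict more than $99\%$ (Theorem~\ref{th:fail}). This holds whether the miss streams are treated as Poisson processes or modelled exactly. Nor can a better general approximation be found. Unless $\mathrm{P}=\mathrm{PSPACE}$, no polynomial time algorithm estimates the hit ratio of every LRU network with an error bounded by a constant smaller than $1/2$ (Theorem~\ref{th:hard}). Both results use plain LRU, fixed routes, objects of equal size and independent Poisson requests of constant rate.

Two features of the filtered popularity \eqref{eq:filter} are responsible. First, when $qt$ is large, the mean number $qte^{-qt}$ of misses per characteristic time is much greater than the probability $e^{-qt}$ that the object is absent. A cache can therefore \emph{amplify} a small disturbance. Second, \eqref{eq:filter} decreases with $q$ when $qt>1$, as is visible in \cite[Figure~1]{FRR12}. A cache can therefore \emph{invert} a signal. Amplifiers and inverters are enough to build a clock and a computer. The main difficulty is that the network also has equilibria in which the clock does not run, and we have to prove that the stationary regime avoids all of them.

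\vspace{2mm}
\noindent\emph{Related work}

Asymptotic exactness for a single cache goes back to Fagin \cite{Fagin77}. Jiang, Nain and Towsley \cite{JNT18} prove it, with rates of convergence, for a broad class of independent stationary request processes. Leonardi and Torrisi \cite{LT15} consider shot noise traffic and caches in tandem, and Gast and Van Houdt \cite{GVH17} obtain transient limits for multi-list variants of LRU. Networks of timer-based caches are analysed in \cite{FNNT12,BGSC14}. Garetto, Leonardi and Martina \cite{GLM16} refine the Poisson assumption of \cite{RKT10} and test the Che approximation by simulation on networks that include a ring. Rosensweig \etal \cite{RMK13} study when the steady state of a cache network depends on its initial state. Our results hold for every stationary regime and do not rely on such a dependence. We know of no earlier proof that the constant characteristic time hypothesis fails in large LRU networks, or that their hit ratio is hard to compute.

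Fixed point approximations have known limitations in other settings. Loss networks can have several stable points \cite{AFRT08}, and mean field models can oscillate around a unique fixed point \cite{BLB08,CLJ12}. Gamarnik \cite{Gamarnik07} embeds computations in constrained random walks to show that their stationary laws are not computable. Monniaux and Touzeau \cite{MT19} prove hardness results for one cache, with requests generated by a program. Our construction borrows from circuit design the Earle latch \cite{Earle65}, three-valued logic and the masking of undecided signals by shifted thresholds (see \cite{FFL18}). Identifying the stationary regime by comparing the costs of rare events is the idea of Freidlin and Wentzell \cite{FW}. The proofs below do not use results from these works.

\vspace{2mm}
Section~\ref{sec:model} defines the traffic model and Section~\ref{sec:che} the approximation. Section~\ref{sec:works} gives two cases where it is valid. Section~\ref{sec:timers} shows how caches implement a system of timers. This is used in Section~\ref{sec:fails} to make the approximation fail and in Section~\ref{sec:appl} to prove the hardness result.

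\section{Traffic model}\label{sec:model}

We describe the network and define its true, random, characteristic times.

\subsection{A network of LRU caches}
There is a finite set $V$ of caches and a finite set of content classes. At scale $N$, cache $v$ has room for $c_vN$ objects and class $k$ consists of $n_kN$ objects. We call $c_v$ the \emph{capacity} and $n_k$ the \emph{population}. These are positive rationals, and $N$ is restricted to values that make all the $c_vN$ and $n_kN$ integers.

Each object of class $k$ is requested according to an independent Poisson process of rate $q_k$. The class has a \emph{route}, which is a sequence of distinct caches. A request \emph{visits} these caches in order, up to and including the first one holding the object. If none holds it, the request is served by a repository. Each visited cache makes the object its most recently used item, inserting it and evicting the least recently used item if necessary. There are no delays. We assume that the total population routed through $v$ exceeds $c_v$. The network is \emph{locally loaded} if, for every $v$, the classes whose route begins at $v$ already have total population greater than $c_v$.

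The contents of the caches form a finite Markov chain. We consider any stationary version of it, indexed by $t\in\R$. The hit rate $h_k$ is the probability that a given object of class $k$ is present in some cache of its route. The hit ratio of the network is
\[
H=\sum_k n_kq_kh_k\Big/\sum_k n_kq_k .
\]

\subsection{Characteristic times}
Let $X_v(t,w)$ be the number of different objects that visit $v$ in $(t-w,t]$, and let
\[
T_v(t)=\inf\{w>0: X_v(t,w)\ge c_vN\}.
\]
Then
\begin{equation}\label{eq:cap}
X_v(t,w)>c_vN\ \Rightarrow\ T_v(t)\le w,\qquad X_v(t,w)<c_vN\ \Rightarrow\ T_v(t)\ge w .
\end{equation}
When finite, $T_v(t)$ is the time since the last visit of the least recently used object in $v$. It is right-continuous and grows at unit speed between isolated downward jumps. A visit to $v$ at time $r$ is a miss if and only if the previous visit of the same object to $v$ is more than $T_v(r-)$ old.

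The \emph{gap} of a request is the time since the previous request for the same object. At the first cache $u$ of a route, a request at time $r$ thus misses if and only if its gap exceeds $T_u(r-)$. Requests with gap greater than $g$ occur at rate $qe^{-qg}$. Hence, for one object,
\begin{equation}\label{eq:gap}
\P(\text{some request in }(t-w,t]\text{ has gap}>g)\le wqe^{-qg},
\end{equation}
with equality if $w\le g$.

\section{The Che approximation}\label{sec:che}

We define two versions of the approximation and check that their equations have a solution.

Fix $\bt=(t_v)\in[0,\infty)^V$. For a class $k$ with route $(v_1,\dots,v_d)$, let $\Pi_{k,1}$ be a Poisson process of rate $q_k$. Define stationary point processes $\Pi_{k,j}$, of rate $\lambda_{k,j}$, in one of the following ways.
\begin{itemize}
\item \emph{Exact miss streams.} $\Pi_{k,j+1}$ consists of the points of $\Pi_{k,j}$ lying more than $t_{v_j}$ after the preceding point of $\Pi_{k,j}$.
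\item \emph{Poisson miss streams.} $\Pi_{k,j+1}$ is Poisson with rate $\lambda_{k,j}\exp(-\lambda_{k,j}t_{v_j})$.
\end{itemize}
The second version is the combination proposed in \cite{FRR12}. The first assumes nothing beyond constant characteristic times. Put
\[
m_v(\bt,w)=\sum_{(k,j):\,v_j=v}n_k\,\P\bigl(\Pi_{k,j}\cap(-w,0]\ne\emptyset\bigr).
\]
The \emph{Che equations} are
\begin{equation}\label{eq:che}
m_v(\bt,t_v)=c_v,\qquad v\in V.
\end{equation}
A solution predicts the hit rates $1-\lambda_{k,d+1}/q_k$, and hence a hit ratio.

The function $m_v$ is continuous in $(\bt,w)$. For exact miss streams this is because, almost surely, no two requests are exactly $t_u$ apart. By stationarity $m_v$ is concave in $w$. It tends to the total population routed through $v$ without reaching it, so it is strictly increasing in $w$. The equation $m_v(\bt,w)=c_v$ therefore has a unique root $\Phi_v(\bt)$, which is continuous in $\bt$. In a locally loaded network there is a $b_0$ such that, at each $v$, the classes starting at $v$ contribute more than $c_v$ to $m_v(\bt,b_0)$. Then $\Phi_v\le b_0$, and \eqref{eq:che} has a solution by Brouwer's theorem.

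\section{Where the approximation works}\label{sec:works}

This section uses exact miss streams. The arguments are standard laws of large numbers and are included to show what a counterexample must contain.

\begin{lemma}\label{lem:lln}
Suppose $T_u(0)\to t_u$ in probability as $N\to\infty$ for all $u$ in a set $U$. If $U$ contains every cache that precedes $v$ on some route, then $X_v(0,w)/N\to m_v(\bt,w)$ in probability. If $U=V$, the hit rates converge to those predicted by $\bt$.
\end{lemma}

\begin{proof}
Let $B=w+\sum_{u\in U}(t_u+1)$ and $0<\eta<1$. By stationarity the convergence holds simultaneously on any finite grid of times. Since $T_u$ grows at most at unit speed, with probability tending to 1 we have $|T_u-t_u|\le\eta$ throughout $[-B,0]$ for all $u\in U$.

Call an object regular if, among time $0$ and its request times in $[-B,0]$, no two are at a distance within $\eta$ of some $t_u$. By induction along its route, a regular object has the same hits and misses at $v_j$ as in the constant time model from time $-B+\sum_{i\le j}(t_{v_i}+1)$ onwards, provided $v_1,\dots,v_j\in U$. This includes a fictitious request at time $0$. The probability of being irregular tends to 0 with $\eta$. Objects are independent in the constant time model, so both claims follow.
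\end{proof}

A network is \emph{feed-forward} if its caches can be ordered so that every route is increasing.

\begin{proposition}\label{prop:ff}
In a feed-forward network, \eqref{eq:che} has a unique solution, and the hit rates converge to its predictions as $N\to\infty$.
\end{proposition}

\begin{proof}
Since $\Phi_v(\bt)$ depends only on caches earlier than $v$, the solution exists and is unique. Assume $T_u(0)\to t_u$ for these caches. Lemma~\ref{lem:lln} with $w=t_v\pm\eta$, together with \eqref{eq:cap}, gives $T_v(0)\to t_v$. Conclude by induction and Lemma~\ref{lem:lln}.
\end{proof}

\begin{proposition}\label{prop:two}
Consider a locally loaded network whose routes have at most two caches. Then \eqref{eq:che} has a least solution $\bt^-$ and a greatest solution $\bt^+$, and $\P(t^-_v-\eta\le T_v(0)\le t_v^++\eta)\to1$ for all $v$ and $\eta>0$. If the solution is unique, the hit rates converge to its predictions.
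\end{proposition}

\begin{proof}
Here $m_v$ is non-increasing in $\bt$, so $\Phi$ is order preserving. Say that vectors $\mathbf a$, $\mathbf b$ bracket $T$ if $\P(a_v-\eta\le T_v(0)\le b_v+\eta)\to1$ for all $v$ and $\eta$. As above, these bounds then hold uniformly on bounded intervals. The misses at a first cache $u$ therefore include the requests with gap greater than $b_u+\eta$, and are among those with gap greater than $a_u-\eta$. The law of large numbers and \eqref{eq:cap} show that $\Phi(\mathbf a)$, $\Phi(\mathbf b)$ bracket $T$. The vectors $\mathbf 0$ and $(b_0,\dots,b_0)$ bracket $T$, and their iterates converge monotonically to the least and greatest fixed points of $\Phi$. The last claim follows from Lemma~\ref{lem:lln}.
\end{proof}

\section{Building timers from caches}\label{sec:timers}

A characteristic time grows at unit speed and falls when the cache is flooded with new objects. It is thus a timer that can be reset. We show that the resetting can be made to depend on any Boolean condition on other timers.

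\subsection{Timer systems}
A \emph{timer system} is a finite set of non-negative functions of time, called timers. For a timer $z$ and an integer $1\le g\le10^5$, the \emph{atom} $[z\le g]$ has value $1$ (true) at time $t$ if $z(t)\le g$, value $0$ (false) if $z(t)\ge2g$, and value $1/2$ otherwise. Formulas are built from atoms using $\neg a=1-a$, $a\vee b=\max(a,b)$ and $a\wedge b=\min(a,b)$. One timer, $S$, is an external input. Every other timer $z$ has a formula $\Gamma(z)$, its \emph{guard}. One atom is designated as the \emph{output}. The rules are as follows.
\begin{itemize}
\item[(R1)] Each timer is right-continuous, is non-decreasing between isolated downward jumps, and satisfies $z(t)\le z(s)+t-s$ for $s\le t$.
\item[(R2)] If $\Gamma(z)$ is true throughout $[t-1,t)$, then $z(t)\le1$.
\item[(R3)] If $\Gamma(z)$ is false throughout $[t-w-1,t)$, with $0<w\le10^6$, then $z(t)\ge w$.
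\end{itemize}

Fix $\eps>0$ with $1/\eps$ an integer, and a timer system written with $\ell$ symbols. Let $\Delta$ be the least power of two exceeding both $\ell^2$ and a sufficiently large constant depending on $\eps$. A quantity is \emph{polynomial} if it lies between $\Delta^{-A}$ and $\Delta^A$ for a constant $A$ that does not depend on the timer system. Set
\[
M=10^6\Delta,\qquad L=\lceil5\log M\rceil\ge64,
\]
and let $\zeta$ be the power of two in $(e^L/2,e^L]$. Each timer $z$ will be implemented by a cache, also written $z$, through
\begin{equation}\label{eq:scale}
z(t)=T_z(\Delta t)/\Delta .
\end{equation}
One \emph{timer unit} is thus $\Delta$ units of real time. We work in real time until Proposition~\ref{prop:real}.

\subsection{Typical requests}
A \emph{pattern} at time $t$ is an event concerning the requests for one object. It has the form ``some request in $(t-a,t-b]$ has gap greater than $g$'', where $g=0$ is allowed, or is the complement of such an event, or the intersection of two events of these kinds. Each class is assigned the few patterns whose probabilities are used for it in the proofs below. A class is \emph{typical} at time $t$ if, for each of its patterns, the fraction of its objects showing the pattern lies in $[2p/3,2p]$, where $p$ is the probability of the pattern. Typicality depends on the Poisson processes only, and not on the caches.

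\begin{lemma}\label{lem:typ}
Consider a polynomial number of classes whose populations, rates and pattern probabilities are polynomial. There is a polynomial $\gamma>0$ such that they are all typical throughout a given interval of length $\Delta$ with probability at least $1-\gamma^{-1}e^{-\gamma N}$.
\end{lemma}

\begin{proof}
Take a class of population $n$ and rate $q$, and a pattern of probability $p$. Divide time into intervals of length $p/(40q)$. As $t$ crosses one of them, the status of an object changes only if one of at most four window endpoints passes one of its requests. This has probability at most $p/10$. Throughout the interval, the number of objects showing the pattern therefore lies between two binomial variables with $nN$ trials and parameters in $[0.9p,1.1p]$. By Chernoff's bound it leaves the allowed range with probability at most $2e^{-cnpN}$, for an absolute constant $c>0$. Sum over intervals, patterns and classes.
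\end{proof}

All classes and patterns introduced below have polynomial parameters. Lemmas~\ref{lem:cell}, \ref{lem:link}, \ref{lem:inv} and \ref{lem:line} are deterministic. They assume that the classes making up the component in question are typical at the times concerned.

\subsection{Cells}
Every cache of the network will be a \emph{cell}. A cell $v$ with \emph{slack} $\sigma$ and \emph{range} $b\ge2$ has
\begin{itemize}
\item a background class, with population $16\sigma$, rate $1/(16b)$ and route $(v)$;
\item a possibly empty set of \emph{resident} classes, whose routes begin at $v$ and which satisfy $\sum_k n_ke^{-q_k}\le\sigma$;
\item capacity $R+4\sigma$, where $R$ is the total resident population.
\end{itemize}
A network of cells is locally loaded. The remaining classes routed through $v$ form its \emph{input}. Let $NY_v(t,w)$ be the number of different input objects visiting $v$ in $(t-w,t]$. A cell with slack $1$ and range $M$ is called \emph{standard}.

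\begin{lemma}\label{lem:cell}
A cell satisfies $T_v(t)\le16b$. If $Y_v(t,1)\ge8\sigma$, then $T_v(t)\le1$. If $w\le b$ and $Y_v(t,w)\le\sigma$, then $T_v(t)\ge w$.
\end{lemma}

\begin{proof}
A resident object has no request in $(t-1,t]$ with probability $e^{-q_k}$. At least $(R-2\sigma)N$ resident objects therefore visit in that window. At least $\frac23(1-e^{-1})16\sigma N>6\sigma N$ background objects visit in $(t-16b,t]$, and at most $2\sigma N$ visit in $(t-b,t]$. The three claims follow from \eqref{eq:cap}.
\end{proof}

\subsection{Amplification}
A \emph{wire} with threshold $g\in[1,M]$ is a class of rate $L/g$ with a route $(u,v)$, resident at $u$. Let $n$ be its population. Apply \eqref{eq:gap} to gaps greater than $g$ in $(t-1,t]$, and to gaps greater than $2g$ in $(t-M,t]$. For $w\le M$ this gives
\begin{align}
T_u\le g\text{ on }[t-1,t)\ &\Rightarrow\ \text{the wire adds at least }\frac{nLe^{-L}}{2g}\text{ to }Y_v(t,1),\label{eq:on}\\
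T_u\ge 2g\text{ on }[t-w,t)\ &\Rightarrow\ \text{it adds at most }\frac{2nMLe^{-2L}}{g}\text{ to }Y_v(t,w).\label{eq:off}
\end{align}

Let $v$ be a cell of slack 1 and let $\sigma=2^{-j}$, $j\ge1$. A \emph{ladder} of initial slack $\sigma$ leading to $v$ is a sequence of $j$ new cells, of range 2 and slacks $\sigma,2\sigma,\dots,1/2$. The cell of slack $\sigma'$ has a single resident class. This is a wire with threshold 1 and population $\zeta\sigma'$ going to the next cell or, for the last cell, to $v$.

A \emph{link} from $(u,g)$ to $v$, where $u$ is standard, is a wire with threshold $g$ and population $1/\Delta$ going from $u$ to the first cell of a new ladder leading to $v$. The initial slack of this ladder is the power of two such that $8\sigma\le Le^{-L}/(2g\Delta)<16\sigma$. There will be at most $\Delta$ links in all, so these wires satisfy the condition on resident classes.

\begin{lemma}\label{lem:link}
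Let $w\le M$.
\begin{itemize}
\item[(i)] Consider a ladder of $j$ cells leading to $v$, with first cell $a$. If $T_a\le1$ on $[t-j,t)$, the ladder adds at least $8$ to $Y_v(t,1)$. If $T_a\ge2$ on $[t-w-2j,t)$, it adds at most $1/M$ to $Y_v(t,w)$.
\item[(ii)] There is $d=O(\log\Delta)$ such that a link from $(u,g)$ to $v$ adds at least $8$ to $Y_v(t,1)$ if $T_u\le g$ on $[t-d,t)$, and at most $1/M$ to $Y_v(t,w)$ if $T_u\ge2g$ on $[t-w-d,t)$.
\end{itemize}
\end{lemma}

\begin{proof}
For the wire leaving the ladder cell of slack $\sigma'$, the bound in \eqref{eq:on} is at least $\sigma'L/4\ge8(2\sigma')$. The bound in \eqref{eq:off} is at most $2\sigma'MLe^{-L}\le\sigma'/M$. By Lemma~\ref{lem:cell}, the condition $T\le1$ passes from one ladder cell to the next with delay 1, and the condition $T\ge2$ with delay 2. This proves (i). For the first wire of a link, the two bounds are at least $8\sigma$ and at most $64Me^{-L}\sigma\le\sigma$. Since $\sigma$ is polynomial, the ladder has $O(\log\Delta)$ cells, and (ii) follows.
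\end{proof}

\subsection{Inversion}
An \emph{inverter} is a class of population 1 and rate 1 with a route $(u,f,a)$. It is the only resident class of $u$, a cell of slack 1 and range 16. The cell $f$ has slack 1, range $2^{11}$ and no resident class. The cell $a$ is the first cell of a ladder of initial slack $2^{-400}$. The inverter is the only input of $f$ and of $a$.

\begin{lemma}\label{lem:inv}
Let $I=[t-2^{15}-1,t)$. If $T_u\le1$ on $I$, then $T_a(t)\ge2$. If $T_u\ge16$ on $I$, then $T_a(t)\le1$.
\end{lemma}

\begin{proof}
We always have $Y_f\le1$. Lemma~\ref{lem:cell} gives $2^{11}\le T_f\le2^{15}$ and $T_u\le256$.

Suppose $T_u\le1$ on $I$. An object that reaches $a$ during $(t-2,t]$ has missed at $f$, so it did not visit $f$ during $(t-2048,t-2]$. None of its requests in that window can have gap greater than 1. Cut the window into 1023 intervals of length 2. In each of them, independently, the second half contains a request with gap greater than 1 with probability $e^{-1}$. Thus
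\[
Y_a(t,2)\le2(1-e^{-1})^{1023}<2^{-400}.
\]

Suppose $T_u\ge16$ on $I$. Consider an object having a request with gap greater than 256 in $(t-1,t]$, and no request with gap greater than 16 in $(t-1-2^{15},t-1]$. The former request misses at $u$. The object has not visited $f$ in the preceding $2^{15}$ time units, so the request also misses at $f$ and reaches $a$. The expected number of pairs formed by one request of each of the two kinds is at most $e^{-256}\,2^{15}e^{-16}$, since their gaps occupy disjoint intervals. The pattern therefore has probability at least $0.99e^{-256}$, and
\[
Y_a(t,1)\ge e^{-256}/2>8\cdot2^{-400}.
\]
In both cases Lemma~\ref{lem:cell} concludes.
\end{proof}

\subsection{The network}\label{sec:network}
The network has three parts.

\emph{The logic.} Take a standard cell for each timer. Eliminate $\wedge$ from the guards by De Morgan's law. Associate a pair (cell, threshold) with each occurrence of a subformula, as follows.
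\begin{itemize}
\item The atom $[z\le g]$ has the pair $(z,g\Delta)$.
\item The formula $\psi\vee\psi'$ has the pair $(v,1)$, where $v$ is a new standard cell receiving links from the pairs of $\psi$ and $\psi'$.
\item For $\neg\psi$, a link goes from the pair of $\psi$ to the cell $u$ of a new inverter. The ladder of this inverter leads to a new standard cell $v$, and the pair is $(v,1)$.
\end{itemize}
The cell of each timer $z\ne S$ receives a link from the pair of $\Gamma(z)$.

\emph{The output line.} Take standard cells $o_1,\dots,o_J$. The only resident class of $o_j$, called line class $j$, has population 1, rate 1 and route $(o_j,\dots,o_J)$. Each of the first $j_0=30/\eps$ cells receives a link from the pair of the output atom.

The classes introduced so far, including their cells' background classes, form the \emph{core}.

\emph{The starter.} A ladder of very small initial slack $\sigma_0$ leads to the cell $S$. The input of its first cell is the \emph{seed} class. This has population $32\sigma_0$ and rate 1, its route consists of that cell alone, and its one pattern is ``some request in $(t-1,t]$''.

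The constants are chosen in the following order. The slacks in a ladder sum to less than 1, so the traffic $\sum n_kq_k$ of the starter has a polynomial bound independent of $\sigma_0$. The background class of a line cell has traffic $1/M$. We can thus take $J\ge10^6$ to be a fixed power of $\Delta$ such that the line classes $j>j_0$ generate a fraction at least $1-\eps$ of all requests. Next let $\gamma$ be the constant of Lemma~\ref{lem:typ} for the core. Finally take $\sigma_0$ to be a fixed negative power of $\Delta$ such that
\begin{equation}\label{eq:seed}
300\Delta\cdot32\sigma_0\le\gamma/4 .
\end{equation}

\begin{proposition}\label{prop:real}
Measure time in timer units. The functions \eqref{eq:scale} satisfy {\rm(R1)}. If the core is typical on $[t-10^6-2,t]$, they satisfy {\rm(R2)} and {\rm(R3)} at time $t$. Suppose in addition that the classes of the starter ladder are typical on $[t-3,t]$. Then $S(t)\le1$ if the seed is typical on $(t-1,t]$, and $S(t)\ge2$ if there is no seed request in $(t-3,t]$.
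\end{proposition}

\begin{proof}
Rule (R1) was noted in Section~\ref{sec:model}. Let $\psi$ be a subformula of depth $i$ with pair $(u,g)$. By induction on $i$, Lemmas \ref{lem:cell}--\ref{lem:inv} show that $T_u\le g$ whenever $\psi$ has been true for a real time $O(i\log\Delta)$, and that $T_u\ge2g$ whenever it has been false for that long. Since $i=O(\sqrt\Delta)$, the total delay for a guard, including its final link, is less than $\Delta$. Lemmas \ref{lem:cell} and \ref{lem:link}(ii) now give (R2) and (R3).

A typical seed gives the first cell of the starter an input of at least $\frac23(1-e^{-1})32\sigma_0>8\sigma_0$ in a window of real length 1. A silent seed gives it no input. The starter ladder has $O(\log\Delta)$ cells, so the claims on $S$ follow from Lemmas \ref{lem:cell} and \ref{lem:link}(i).
\end{proof}

\begin{lemma}\label{lem:line}
Let $w_0=2\log J$. If the output atom is true throughout the $2J$ timer units preceding time $0$, then $T_{o_j}(0)\le\eps$ for all $j>j_0$. If it is false throughout, then $T_{o_j}(0)\ge w_0$ for all $j$.
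\end{lemma}

\begin{proof}
We use real time. Each $o_j$ has capacity 5. In the first case the links give $T_{o_j}\le1$ for $j\le j_0$. Let $j>j_0$ and suppose $T_{o_i}\le1$ on $[t-1,t)$ for all $i<j$. A request of a line class $i<j$ in $(t-\eps,t]$ with gap greater than 1 then misses everywhere before $o_j$. By \eqref{eq:gap}, $X_{o_j}(t,\eps)\ge j_0\eps N/(2e)>5N$, so $T_{o_j}(t)\le\eps$.

In the second case, suppose $T_{o_i}\ge w_0$ on $[t-w_0,t)$ for all $i<j$. By Lemma~\ref{lem:link} and \eqref{eq:gap}, $Y_{o_j}(t,w_0)\le1/M+2Jw_0e^{-w_0}\le1$, so $T_{o_j}(t)\ge w_0$.

Both claims follow by induction on $j$. The accumulated delay is less than $2J\Delta$.
\end{proof}

\subsection{Solutions of the Che equations}
The approximation obeys the same rules as the network, but with constant timers.

\begin{lemma}\label{lem:che}
Let $\bt$ solve \eqref{eq:che} for the above network, with exact or with Poisson miss streams. The constant functions $z\equiv t_z/\Delta$ satisfy {\rm(R1)--(R3)} and $S\le1$. If they make the output atom false, the predicted hit ratio is at least $1-2\eps$.
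\end{lemma}

\begin{proof}
Replace $T_v(t)$ by $t_v$, replace $X_v(t,w)/N$ by $m_v(\bt,w)$, and replace $Y_v(t,w)$ by the part of $m_v(\bt,w)$ due to the input. The implications \eqref{eq:cap} still hold, because $m_v$ increases with $w$. With exact miss streams the rule for a miss is unchanged, and each pattern counts for exactly its probability. All the above proofs then apply as written.

With Poisson miss streams, Lemma~\ref{lem:cell} and the bound for the seed are unchanged, and we check the estimates involving misses. An object of a wire arrives at $v$ at rate $\lambda=(L/g)e^{-Lt_u/g}$. Both \eqref{eq:on} and \eqref{eq:off} follow from $\min(x,1)/2\le1-e^{-x}\le x$. An object of an inverter arrives at $f$ at rate $\lambda=e^{-t_u}$, and at $a$ at rate $\mu=\lambda e^{-\lambda t_f}$, where $2^{11}\le t_f\le2^{15}$. If $t_u\le1$ then $\mu\le e^{-2048/e}$. If $16\le t_u\le256$ then $\mu\ge0.99e^{-256}$. These give $Y_a(t,2)<2^{-400}$ and $Y_a(t,1)>8\cdot2^{-400}$ respectively, which is what Lemma~\ref{lem:inv} requires. Finally, an object of line class $i$ arrives at any later cell at rate at most $e^{-t_{o_i}}$, so the second part of Lemma~\ref{lem:line} holds.

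In either version, a false output gives $t_{o_j}\ge w_0$ for all $j$. Every line class then has predicted hit rate at least $1-e^{-w_0}\ge1-\eps$.
\end{proof}

\section{Why the approximation fails}\label{sec:fails}

We design a timer system that behaves in one way when its timers are constant and in the opposite way in the stationary regime. Time is measured in timer units throughout this section.

\subsection{A clock and its registers}\label{sec:clock}
Let $F:\{0,1\}^m\to\{0,1\}^m$ be given by Boolean formulas $F_1,\dots,F_m$. The case $m=0$ is enough for Theorem~\ref{th:fail}, and general $F$ is used in Section~\ref{sec:appl}. The timers are $S$, three phases $P_0,P_1,P_2$ indexed modulo 3, two monitors $D$ and $E$, and registers $x_j,y_j$ for $1\le j\le m$. Put
\begin{gather*}
\kappa=\neg[S\le1]\wedge\neg[E\le10^5],\\
\phi_1=[P_1\le1],\qquad \phi_2=[P_2\le1]\wedge\neg[P_1\le100],\\
G_i=\bigl([P_i\le100]\wedge\neg[P_{i+1}\le10]\bigr)\vee\bigl([P_{i-1}\le100]\wedge\neg[P_{i+1}\le10^4]\bigr),\\
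\Lambda(z,\phi,\psi)=(\phi\wedge \psi)\vee\bigl([z\le100]\wedge(\neg\phi\vee \psi)\bigr).
\end{gather*}
The guards are
\begin{align*}
\Gamma(P_0)&=G_0\vee\kappa,\qquad\Gamma(P_1)=G_1,\qquad\Gamma(P_2)=G_2,\\
\Gamma(y_j)&=\Lambda\bigl(y_j,\phi_1,F_j([x_1\le100],\dots,[x_m\le100])\bigr),\\
\Gamma(x_j)&=\Lambda\bigl(x_j,\phi_2,[y_j\le100]\bigr)\vee\kappa,\\
\Gamma(D)&=\neg\Bigl([P_0\le1]\wedge\bigwedge\nolimits_j\bigl([x_j\le1]\vee\neg[x_j\le500]\bigr)\Bigr),\\
\Gamma(E)&=\neg[D\le1000].
\end{align*}
In normal operation the three phases are held near zero in turn, and each round applies $F$ to the registers. A large value of $D$ certifies that the system is in a proper state. The timer $E$ measures the time since the last such certificate. The formula $\kappa$ lets the seed restart the system, but only if there has been no recent certificate.

Say that a timer $z$ \emph{holds} $b\in\{0,1\}$ at time $t$ if $\Gamma(z)=b$ on $[t-201,t)$. Then $z(t)\le1$ if $b=1$, and $z(t)\ge200$ if $b=0$. By (R1), $[z\le100]=b$ at $t$ and slightly beyond. We use two consequences of the rules.
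\begin{itemize}
\item[(H1)] Suppose $z$ holds $b$ at $s$, and $\Gamma(z)=b$ at every time in $[s,s')$ at which $[z\le100]=b$. Then $z$ holds $b$ throughout $[s,s']$.
\item[(H2)] Suppose $z(s)\le99$, and $\Gamma(z)$ is true at every time in $[s,s')$ at which $z\le100$. Then $\Gamma(z)$ is true on $[s,s')$ and $z\le1$ on $[s+1,s']$.
\end{itemize}
For (H1), take the largest $r\le s'$ such that $\Gamma(z)=b$ on $[s-201,r)$. Then $z$ holds $b$ at $r$, and if $r<s'$ the guard keeps this value slightly beyond $r$, a contradiction. For (H2), apply (R1) and (R2) on successive unit intervals.

The formula $\Lambda$ is an Earle latch. If $\phi$ is true and $\psi=b$, then $\Lambda=b$. If $[z\le100]=b$, and either $\phi$ is false or $\psi=b$, then again $\Lambda=b$.

\subsection{Preliminary results}
The lemmas of this subsection use only (R1)--(R3). Call $s$ an \emph{$i$-time} if $P_i\le10$ on $[s-201,s]$. Note that $G_{i-1}$ is false whenever $P_i\le10$.

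\begin{lemma}\label{lem:step}
Let $s$ be an $i$-time. If $i=1$, assume that $\kappa$ is false on $[s-201,s+29000]$. Let $s'=\inf\{t\ge s:P_{i+1}(t)<20\}$ and $s''=s'+9000$. Then $s'\le s+20000$ and
\begin{itemize}
\item[(a)] $P_i\le11$ on $[s,s']$;
\item[(b)] $\Gamma(P_{i-1})$ is false on $[s-201,s'')$;
\item[(c)] $P_{i+1}\le1$ on $[s'+1,s'']$, so that $s''$ is an $(i+1)$-time.
\end{itemize}
\end{lemma}

\begin{proof}
On $[s,s')$ we have $P_{i+1}\ge20$, so the first term of $G_i$ is true whenever $P_i\le100$. Now (H2) and (R1) give (a).

Let $r=\min(s',s+20000)$. By (a) and (R1), $P_i\le10^4$ on $[s,r+9000]$, so the second term of $G_{i-1}$ is false there. Since $s$ is an $i$-time, $P_{i-1}$ holds 0 at $s$. By (H1) it holds 0 until $r+9000$. If $s'>s+20000$, (R3) would give $P_{i-1}\ge20000$ on $[s+19800,s+19801]$. The second term of $G_{i+1}$, which is $[P_i\le100]\wedge\neg[P_{i-1}\le10^4]$, would be true there. Then $P_{i+1}(s+19801)\le1$, contradicting the definition of $s'$. So $r=s'$, and (b) is proved.

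Finally, $P_{i+1}(s')\le20$ and $P_{i-1}\ge200$ on $[s',s'']$. Applying (H2) to the first term of $G_{i+1}$ gives (c).
\end{proof}

Call $s$ \emph{good} if it is a $0$-time at which every $x_j$ holds some bit. Write $\xi(s)\in\{0,1\}^m$ for the vector of these bits.

\begin{lemma}\label{lem:cycle}
Let $s_0$ be good, with $\kappa$ false on $[s_0,s_0+90000]$. There is a good time $s_3\in[s_0+27000,s_0+87000]$ with $\xi(s_3)=F(\xi(s_0))$. A register $x_j$ whose bit does not change holds it throughout $[s_0,s_3]$. Moreover, on $[s_3,s_3+90000]$ we have $E\le10^5$, so $\kappa$ is false there whatever the behaviour of $S$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:step} for $i=0,1,2$ in turn, obtaining times $s_i'$ and $s_{i+1}=s_i'+9000$.

By (c) for $i=1$ and (b) for $i=2$, $\Gamma(P_1)$ is false on $[s_1'+1,s_3)$. Hence $P_1\ge2$ on $[s_1'+4,s_3]$ and $P_1\ge200$ on $[s_1'+202,s_3]$. By (b) for $i=0$ and the definition of $s_1'$, we have $P_2\ge20$ on $[s_0,s_1')$. By (a), $P_1\le15$ on $[s_1',s_1'+4]$. Together with (c), these facts give
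\begin{align*}
&\phi_1\text{ is true on }[s_1-201,s_1]\text{ and false on }[s_1'+4,s_3],\\
&\phi_2\text{ is false on }[s_0,s_1'+4]\text{ and true on }[s_2-201,s_2].
\end{align*}

Write $\xi=\xi(s_0)$ and use (H1) and the properties of $\Lambda$. The $x$ registers hold $\xi$ on $[s_0,s_1'+4]$. So $y_j$ holds $F_j(\xi)$ at $s_1$. It keeps this bit until $s_1'+4$ because its data input agrees with it, and then until $s_3$ because $\phi_1$ is false. Consequently $x_j$ holds $F_j(\xi)$ at $s_2$ and keeps it until $s_3$. If $F_j(\xi)=\xi_j$, then at each time in $[s_0,s_3]$ either $\phi_2$ is false or $[y_j\le100]=\xi_j$, so $x_j$ holds $\xi_j$ throughout.

On $[s_2'+1000,s_3]$ we have $P_0\le1$, and each $x_j$ is at most 1 or, by (R3), at least 1000. Thus $\Gamma(D)$ is false on this interval of length 8000, and $D\ge2000$ on $[s_3-1,s_3]$. It follows that $E(s_3)\le1$, and (R1) gives the last claim.
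\end{proof}

Lemma~\ref{lem:cycle} can thus be iterated for as long as the rules hold. The next lemma gives two ways of reaching a good time, with no assumption on the earlier state of the phases or registers.

\begin{lemma}\label{lem:start}
\begin{itemize}
\item[(i)] If $D(s)>500$ and $\kappa$ is false on $[s-500,s]$, then $s$ is good.
\item[(ii)] If $D\le500$ on $[u-3\cdot10^5,u]$ and $S\ge2$ on $[u+3,u+300]$, then $u+302$ is good.
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (R1), $D(t)>1$ for $t\in[s-499,s]$. By (R2), each of the corresponding intervals $[t-1,t)$ contains a time $r$ at which $\Gamma(D)$ is not true. At such a time $P_0(r)<2$, and for each $j$ either $x_j(r)<2$ or $x_j(r)>500$. Hence $P_0\le3$ on $[s-499,s]$, and $s$ is a $0$-time. Also $G_2$ is false on this interval, so $P_2\ge2$ and $\phi_2$ is false on $[s-496,s]$. There, $\Gamma(x_j)=[x_j\le100]$.

Take such a time $r$ in $[s-202,s-201)$. If $x_j(r)<2$, then $x_j$ holds 1 at $s$ by (H2). If $x_j(r)>500$, then $x_j>200$ on $[r-201,r]$ by (R1). So $x_j$ holds 0 at $r$, and at $s$ by (H1).

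(ii) By (R1), $D\le1000$ until $u+500$. By (R3), $E\ge2\cdot10^5$ on $[u,u+500]$. So $\kappa$ is true on $[u+3,u+300]$. It follows that every $x_j$ holds 1 at $u+300$, and that $P_0\le3$ on $[u+4,u+302]$. As in (i), $\phi_2$ is false on $[u+7,u+302]$. By (H1) every $x_j$ still holds 1 at $u+302$.
\end{proof}

\begin{lemma}\label{lem:const}
If all timers are constant and $S\le1$, then $[E\le10^5]$ is false.
\end{lemma}

\begin{proof}
Here $\kappa$ is false. Suppose $P_0\le10$. Two applications of Lemma~\ref{lem:step} give $P_2\le1$. But $G_2$ is false, so $P_2\ge200$ by (R3), a contradiction. Thus $P_0>10$. Then $\Gamma(D)$ is true and $D\le1$. So $\Gamma(E)$ is false and $E\ge10^6$.
\end{proof}

\subsection{The stationary regime}
We now return to the network that implements this timer system. Stopping the clock requires an atypical core, whereas starting it requires at most a silence of the seed. By \eqref{eq:seed}, the second event is much the more likely.

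\begin{proposition}\label{prop:stat}
Let $K=2J+10^5\cdot2^m$. There is a polynomial $N_0$ such that, for $N\ge N_0$ and in every stationary regime, the following has probability at least $1-\eps$. There is a good time $s\le-K$, the formula $\kappa$ is false on $[s,s+90000]$, and the core is typical on $[s-10^7,10^5]$.
\end{proposition}

\begin{proof}
Let $n=\lceil e^{\gamma N/2}\rceil$ and divide $[-K-10^8n,-K]$ into $n$ blocks of length $10^8$. Consider one block. Let $u$ be its midpoint, let $I=[u-10^6,u+10^6]$, and let $\mathcal F$ be the history up to the start of the block. Define the following events.
\begin{itemize}
\item[$A$:] $D>500$ at some time in $[u-3\cdot10^5,u]$.
\item[$U$:] The classes of the starter ladder are typical on $I$, and the seed is typical on $I\setminus(u,u+301]$.
\item[$U'$:] The seed is typical on $(u,u+301]$.
\item[$Q$:] There is no seed request in $(u,u+300]$.
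\end{itemize}
Say that the block \emph{succeeds} if $A\cap U\cap U'$ or $A^c\cap U\cap Q$ occurs.

The event $U\cap U'$ depends only on requests within the block, so it is independent of $\mathcal F$. By Lemma~\ref{lem:typ} applied to the starter, its probability is at least $1/2$ once $N$ exceeds a polynomial bound. The event $A$ is determined by the history up to $u$, and $U$ does not involve seed requests in $(u,u+300]$. Hence $Q$ is independent of $(\mathcal F,A,U)$. By \eqref{eq:seed}, $\P(Q)\ge e^{-\gamma N/4}$. Therefore
\begin{align*}
\P(\text{success}\mid\mathcal F)&=\P(A\cap U\cap U'\mid\mathcal F)+\P(Q)\,\P(A^c\cap U\mid\mathcal F)\\
&\ge\P(Q)\,\P(U\cap U')\ge\tfrac12e^{-\gamma N/4}.
\end{align*}
The probability that no block succeeds, or that the core is atypical at some time in $[-K-10^8n,10^5]$, is thus at most
\[
\exp\bigl(-\tfrac12e^{\gamma N/4}\bigr)+(10^8n+K+10^5)\,\gamma^{-1}e^{-\gamma N}.
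\]
Since $\gamma$ and $J$ are polynomial and $m\le\ell\le\sqrt\Delta$, this is at most $\eps$ for all $N$ above a polynomial $N_0$.

Now suppose the core is typical throughout and some block succeeds. We apply Proposition~\ref{prop:real}. On $A\cap U\cap U'$ we have $S\le1$ on $[u-10^6+3,u+10^6]$, so $\kappa$ is false there. Lemma~\ref{lem:start}(i) then provides $s$. On $A^c\cap U\cap Q$ we have $S\ge2$ on $[u+3,u+300]$ and $S\le1$ on $[u+302,u+10^6]$. By Lemma~\ref{lem:start}(ii) we can take $s=u+302$.
\end{proof}

Suppose that, on the event of Proposition~\ref{prop:stat}, the output atom is true throughout $[-2J,0]$. By Lemma~\ref{lem:line}, an object of a line class $j>j_0$ can then be cached at time 0 only if it was requested within the last $\eps$ units of real time. Such a class has hit rate at most $2\eps$. If instead the output is false throughout, an object of a line class is cached whenever it was requested within the last $w_0$ units, and the hit rate is at least $1-2\eps$. Since the line classes $j>j_0$ carry a fraction at least $1-\eps$ of the requests,
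\begin{equation}\label{eq:H}
H\le3\eps\ \text{ in the first case},\qquad H\ge1-3\eps\ \text{ in the second}.
\end{equation}

\vspace{2mm}
\noindent{\bf Remark.} Only the output line has routes of more than three caches. We may replace it by one standard cell $o$ that receives a link from the output atom and has a single resident class, of population 1, rate $\eps$ and route $(o)$. We keep the same value of $J$ in $K$. By Lemmas \ref{lem:cell} and \ref{lem:link}, the two cases give $T_o(0)\le1$ and $T_o(0)\ge M$. So \eqref{eq:H} and the last claim of Lemma~\ref{lem:che} hold for the hit rate of this class in place of the hit ratio.

\subsection{The main result}

\begin{theorem}\label{th:fail}
For every $\delta>0$ there is a locally loaded network of LRU caches, with integer capacities and populations, having the following properties.
\begin{itemize}
\item[(i)] For every $N\ge1$ and every stationary regime, $H\le\delta$.
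\item[(ii)] With exact or with Poisson miss streams, the Che equations have a solution, and every solution predicts a hit ratio of at least $1-\delta$.
\end{itemize}
There is also such a network with routes of at most three caches, if the hit ratio is replaced by the hit rate of one designated class.
\end{theorem}

\begin{proof}
Take $\eps\le\delta/3$ and the timer system of Section~\ref{sec:clock}, with $m=0$ and output $[E\le10^5]$. Solutions exist by Section~\ref{sec:che}. Lemmas \ref{lem:che} and \ref{lem:const} give (ii).

On the event of Proposition~\ref{prop:stat}, iterating Lemma~\ref{lem:cycle} shows that $E\le10^5$ from the end of the first cycle up to time 0. This period includes $[-2J,0]$, so $H\le3\eps$ for $N\ge N_0$ by \eqref{eq:H}. Multiply all capacities and populations by an integer that exceeds $N_0$ and clears their denominators. This does not change the solutions of \eqref{eq:che}, and it gives (i) for all $N\ge1$. The last statement follows from the remark above.
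\end{proof}

In these networks the failure is not due to random fluctuations about a constant. On the event of Proposition~\ref{prop:stat}, each timer $P_i$ falls to at most 1 and rises to at least 200 in every cycle, and the length of a cycle is bounded independently of $N$.

\section{Application to computational complexity}\label{sec:appl}

One might hope to repair the approximation, for instance by allowing periodic characteristic times. The registers show that no efficient repair can work for all networks, unless $\mathrm P=\mathrm{PSPACE}$.

\begin{theorem}\label{th:hard}
Fix $0<\delta<1/2$ and a language $\mathcal L$ in {\rm PSPACE}. There is a polynomial time algorithm mapping each word to a locally loaded LRU network, with integer capacities and populations and rational rates all written in unary, such that for every $N\ge1$ and every stationary regime,
\[
H\le\delta\ \text{ if the word is in }\mathcal L,\qquad H\ge1-\delta\ \text{ otherwise.}
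\]
The same holds with routes of at most three caches, if $H$ is replaced by the hit rate of one designated class.
\end{theorem}

\begin{proof}
Take a polynomial space Turing machine deciding $\mathcal L$ that stays in its final configuration once it halts. Choose $r$, polynomial in the length of the word, so that it halts within $2^r-1$ steps. A vector in $\{0,1\}^m$ encodes an answer bit, placed first, an $r$-bit counter, and a configuration written tape cell by tape cell.

The map $F$ increments the counter modulo $2^r$. If the counter was not zero, $F$ advances the configuration by one step and leaves the answer bit unchanged. If the counter was zero, $F$ sets the answer bit to indicate whether the configuration is accepting, and replaces the configuration by the initial one. The local transition rule is extended arbitrarily to invalid encodings. Each coordinate of $F$ has a formula of polynomial size. From any initial vector, the answer bit is correct after $2^{r+1}\le2^m$ iterations and remains so.

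Build the network of Section~\ref{sec:network} for this $F$, with $\eps\le\delta/3$ and output $[x_1\le100]$. On the event of Proposition~\ref{prop:stat}, Lemma~\ref{lem:cycle} shows that at least $2^m$ cycles are completed before time $-2J$. From then on $x_1$ holds the correct answer without interruption. The bounds on $H$ for $N\ge N_0$ are then \eqref{eq:H}.

The number of caches and classes, the numerators and denominators of all parameters, and $N_0$ are bounded by a fixed power of $\Delta$, and so by a polynomial in the length of the word. The denominators of capacities and populations are powers of two. Multiplying capacities and populations by a sufficiently large fixed power of $\Delta$ completes the reduction. For routes of at most three caches, use the remark preceding Theorem~\ref{th:fail}.
\end{proof}

The constant estimate $1/2$ always has error at most $1/2$. By Theorem~\ref{th:hard}, guaranteeing any smaller constant error is PSPACE-hard. This is so even if the algorithm is allowed time polynomial in the total number of objects, and even if it is only required to be accurate as $N\to\infty$.

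\section{Conclusion}

For a single cache, making the system large makes the characteristic time deterministic. In the model considered here this remains true for feed-forward networks. It also remains true for locally loaded networks with routes of two caches when the Che equations have a unique solution. With cycles and routes of three caches it is false. Miss streams can then sustain an oscillation and carry out any polynomial space computation, and every solution of the Che equations can be wrong.

Our networks are artificial. Their constants are enormous, and we give no bound on the time they take to reach the stationary regime. They do not suggest that the approximation fails for the topologies and Zipf popularities on which it has been tested. They do show that its success there cannot follow from scale and independent requests alone. Any general justification must use the routing structure or the popularity laws. It remains open whether Zipf popularity is a sufficient condition in networks with cycles.

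\begin{thebibliography}{99}
\bibitem{AFRT08} N. Antunes, C. Fricker, P. Robert and D. Tibi, Stochastic networks with multiple stable points, \emph{Ann. Probab.} 36 (2008), 255--278.
\bibitem{BLB08} M. Bena\"im and J.-Y. Le Boudec, A class of mean field interaction models for computer and communication systems, \emph{Performance Evaluation} 65 (2008).
\bibitem{BGSC14} D. Berger, P. Gland, S. Singla and F. Ciucu, Exact analysis of TTL cache networks, \emph{Performance Evaluation} 79 (2014).
\bibitem{CTW02} H. Che, Y. Tung and Z. Wang, Hierarchical web caching systems: modeling, design and experimental results, \emph{IEEE J. Sel. Areas Commun.} 20 (2002), 1305--1314.
\bibitem{CLJ12} J. Cho, J.-Y. Le Boudec and Y. Jiang, On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol, \emph{IEEE Trans. Inform. Theory} 58 (2012).
\bibitem{FNNT12} N. Choungmo Fofack, P. Nain, G. Neglia and D. Towsley, Analysis of TTL-based cache networks, \emph{Proc. Valuetools}, 2012.
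\bibitem{Earle65} J. Earle, Latched carry-save adder, \emph{IBM Technical Disclosure Bulletin} 7 (1965).
\bibitem{Fagin77} R. Fagin, Asymptotic miss ratios over independent references, \emph{J. Comput. System Sci.} 14 (1977).
\bibitem{FW} M. Freidlin and A. Wentzell, \emph{Random Perturbations of Dynamical Systems}, Springer, 1984.
\bibitem{FRR12} C. Fricker, P. Robert and J. Roberts, A versatile and accurate approximation for LRU cache performance, \emph{Proc. ITC 24}, 2012; arXiv:1202.3974.
\bibitem{FFL18} S. Friedrichs, M. F\"ugger and C. Lenzen, Metastability-containing circuits, \emph{IEEE Trans. Comput.} 67 (2018).
\bibitem{Gamarnik07} D. Gamarnik, On the undecidability of computing stationary distributions and large deviation rates for constrained random walks, \emph{Math. Oper. Res.} 32 (2007).
\bibitem{GLM16} M. Garetto, E. Leonardi and V. Martina, A unified approach to the performance analysis of caching systems, \emph{ACM TOMPECS} 1 (2016); arXiv:1307.6702.
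\bibitem{GVH17} N. Gast and B. Van Houdt, TTL approximations of the cache replacement algorithms LRU($m$) and $h$-LRU, \emph{Performance Evaluation} 117 (2017).
\bibitem{JNT18} B. Jiang, P. Nain and D. Towsley, On the convergence of the TTL approximation for an LRU cache under independent stationary request processes, \emph{ACM TOMPECS} 3 (2018); arXiv:1707.06204.
\bibitem{LT15} E. Leonardi and G. L. Torrisi, Least recently used caches under the shot noise model, \emph{Proc. IEEE Infocom}, 2015.
\bibitem{MT19} D. Monniaux and V. Touzeau, On the complexity of cache analysis for different replacement policies, \emph{J. ACM} 66 (2019); arXiv:1811.01740.
\bibitem{RKT10} E. Rosensweig, J. Kurose and D. Towsley, Approximate models for general cache networks, \emph{Proc. IEEE Infocom}, 2010.
\bibitem{RMK13} E. Rosensweig, D. Menasch\'e and J. Kurose, On the steady-state of cache networks, \emph{Proc. IEEE Infocom}, 2013.
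\end{thebibliography}

\end{document}
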